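# Stationarity in Nonsmooth Stochastic Convex Optimization at a Nearly Dimension-free Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

For stochastic convex problems, the excess risk can be reduced at the rate $n^{-1/2}$ in any dimension. However, a point of small excess risk may have only large subgradients, and the dimension-free bounds for making the gradient small require smoothness. We show that for arbitrary convex Lipschitz losses on $\mathbb R^d$, $n$ samples suffice to find a point whose population subdifferential contains a vector of norm
$$O\big(\log^2(d\log n)/\sqrt n\big)+\tilde O(d^5/n).$$
The sample complexity of $\varepsilon$-stationarity is therefore $\tilde\Theta(\varepsilon^{-2})$ whenever $\varepsilon\le d^{-5}$. In contrast, for every $n\ge d$, empirical risk minimization can have error of order $\sqrt{d/n}$, and no data-independent linear perturbation brings this below order $d^{1/4}/\sqrt n$. Our algorithm reduces stationarity to $O(d\log n)$ adaptively chosen scalar means. It estimates them with a multi-level holdout that answers $k$ adaptive queries with error $\tilde O(n^{-1/2}+k/n)$.

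## 1 Introduction

In many learning problems, the quantity of interest is the subgradient of a convex risk $F(x)=\mathbb E f(x,Z)$. It is the coverage error in quantile regression and the excess demand in the dual of an allocation problem. The losses in these examples are nonsmooth, so a small excess risk does not control it. This work asks how many samples are needed to return a point at which $F$ has a subgradient of norm at most $\varepsilon$.

For $H$-smooth objectives with a minimizer within distance $R$, Foster et al. (2019) showed that $\varepsilon^{-2}\operatorname{polylog}(HR/\varepsilon)$ samples suffice, building on the recursive regularization of Allen-Zhu (2018). This bound is dimension-free, but it diverges as $H\to\infty$. Without smoothness, one can return a point that is *close to* a nearly stationary point (Davis and Drusvyatskiy, 2018, 2022). As $F(x)=|x|$ shows, this says nothing about the subgradients at the returned point. Uniform convergence does not close the gap either. The uniform laws of Shapiro and Xu (2007) enlarge the subdifferential, and without enlargement they can fail for convex Lipschitz losses (Tian and Royset, 2025).

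The closest work is that of Areces, Duchi and Sommers (2026), who study the exact criterion considered here and give convergence guarantees for it. To the best of our knowledge, it has remained open whether the rate $n^{-1/2}$ can be attained for general convex Lipschitz losses without a polynomial factor in the dimension.

We show that it can, with polynomial dependence on the dimension confined to a term of order $1/n$. Our contributions are the following.

1. **Stationarity:** We give an algorithm with sample complexity $\tilde O(\varepsilon^{-2}+d^5/\varepsilon)$. It assumes no smoothness, growth or density condition, and its guarantee does not depend on the diameter of the domain.
2. **Adaptive estimation:** As a component, we answer $k$ adaptively chosen statistical queries to accuracy $\varepsilon$ from $\tilde O(\varepsilon^{-2}+k/\varepsilon)$ samples. For $\varepsilon\ll k^{-1/2}$ this is below the $\tilde O(\sqrt k/\varepsilon^2)$ of stability-based mechanisms (Bassily et al., 2016; Feldman and Steinke, 2018).
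3. **Lower bounds:** Our leading term is optimal up to its logarithmic factor. Empirical risk minimization cannot match it, even with a random linear perturbation of the objective.

The results concern sample complexity. We do not claim that the algorithm runs in polynomial time, or that the exponent $5$ is sharp.

Section 2 defines the problem. Section 3 presents the multi-level holdout and Section 4 the main algorithm. Section 5 gives the lower bounds and Section 6 concludes. Pseudo-codes and proofs are in the appendices.

## 2 Preliminaries

*Notations:* The data are i.i.d. from a distribution $P$ on $\mathcal Z$, and $P\phi:=\mathbb E\phi(Z)$. For a block of samples $S_j$, we write $P_j$ for its empirical distribution. The norm $\|\cdot\|$ is Euclidean. The letters $C,c$ denote positive universal constants that may change between occurrences, and $\tilde O,\tilde\Theta$ hide logarithmic factors. All minimizers and maximizers are selected measurably.

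### 2.1 Stationary Points

**Assumption 2.1.** The set $X\subset\mathbb R^d$ is nonempty, compact and convex. Each $f(\cdot,z)$ is convex and $1$-Lipschitz on $X$, and each $f(x,\cdot)$ is integrable.

The learner knows $X$ and observes the functions $f(\cdot,Z_1),\dots,f(\cdot,Z_n)$. We extend each loss to $\mathbb R^d$ by $\min_{y\in X}\{f(y,z)+\|x-y\|\}$, which is convex and $1$-Lipschitz.

**Definition 2.2.** Let $F(x):=Pf(x,\cdot)$ and let $N_X$ be the normal cone of $X$. The stationarity error of $x\in X$ is
$$\operatorname{st}(x):=\operatorname{dist}\big(0,\partial F(x)+N_X(x)\big).$$

This error depends only on the restriction of $F$ to $X$, and it is at most $1$. We remove the constraint by setting
$$\ell(x,z):=\tfrac13\big(f(x,z)+2\operatorname{dist}(x,X)\big),\qquad L(x):=P\ell(x,\cdot).$$
Each $\ell(\cdot,z)$ is convex, $1$-Lipschitz, and bounded below by $\|x\|/3$ minus a constant. Outside $X$, every subgradient of $L$ has norm at least $1/3$. Inside $X$, the subdifferential of the distance lies in $N_X$. Hence
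$$\operatorname{dist}(0,\partial L(x))\le\varepsilon<\tfrac13\quad\Longrightarrow\quad x\in X\ \text{ and }\ \operatorname{st}(x)\le3\varepsilon.\tag{1}$$

### 2.2 Monge–Ampère Measures

For convex $G:\mathbb R^d\to\mathbb R$ and Borel $A$, let $\operatorname{MA}_G(A)$ be the Lebesgue measure of $\bigcup_{x\in A}\partial G(x)$.

**Theorem 2.3** (Chapter 2, Figalli, 2017). *$\operatorname{MA}_G$ is a Borel measure, and it is weakly-$*$ continuous under locally uniform convergence of $G$. For convex $G,G'$, we have $\operatorname{MA}_{G+G'}\ge\operatorname{MA}_G+\operatorname{MA}_{G'}$.*

Adding a linear function to $G$ does not change $\operatorname{MA}_G$. If $G$ is $b$-Lipschitz, the total mass is at most the volume of a ball of radius $b$.

## 3 A Multi-level Holdout

An analyst submits queries $\phi_1,\dots,\phi_k:\mathcal Z\to[-1,1]$. Each query may depend on the earlier answers and on randomness independent of the data. A mechanism holding $N$ samples must answer each query with an estimate of $P\phi_t$.

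Our mechanism arranges its samples in levels, and each level corrects the one before it. Deeper levels intervene less often, so the analyst learns less about them. With high probability the last level never intervenes.

For $N,k\ge2$ and $\delta\in(0,1/4]$, set
$$\Gamma:=\log\frac{k\log(2N)}\delta,\qquad J:=\lceil\log_2(2k\log(2N))\rceil,\qquad m:=\Big\lfloor\frac N{J+1}\Big\rfloor,$$
$$\tau:=C_0\sqrt{\Gamma/m},\qquad \sigma_0:=2^J\tau,$$
where $C_0\ge1$ is a universal constant. Split the samples into blocks $S_*,S_1,\dots,S_J$ of size $m$. Level $j$ keeps a function $\theta_j:\mathcal Z\to\mathbb R$, initially zero.

Given $\phi_t$, let $\sigma_t$ be the smallest number in $\{\sigma_0,2\sigma_0,4\sigma_0,\dots\}$ with $\sigma_t^2\ge P_*\phi_t^2$. Put $\psi_t:=\phi_t/\sigma_t$. The estimate at level $j$ is
$$Y_j:=P_j\psi_t+P_*(\theta_j\psi_t).\tag{2}$$
We call edge $j\in\{1,\dots,J-1\}$ *settled* if $|Y_{j+1}-Y_j|\le\tau$. While some edge is unsettled, we take the smallest such $j$, set $s:=\operatorname{sign}(Y_{j+1}-Y_j)$, and update
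$$\theta_j\leftarrow\theta_j+\tau s\psi_t,\qquad\theta_{j+1}\leftarrow\theta_{j+1}-\tfrac12\tau s\psi_t.\tag{3}$$
When all edges are settled, the answer is a rounding of $\sigma_tY_1$. Algorithm 1 gives the full procedure.

**Theorem 3.1.** *For every analyst, with probability at least $1-\delta$, the answers $\mu_t$ of Algorithm 1 satisfy, for all $t\le k$,*
$$|\mu_t-P\phi_t|\le C\left(\Gamma^2\sqrt{\frac{P\phi_t^2}N}+\frac{\Gamma^3k\log(2N)}N\right).$$

**Remark 3.2.** Counting the few interventions of a holdout is the idea behind the Ladder (Blum and Hardt, 2015) and the description-length bounds of Dwork et al. (2015). Updating an estimate only after a mistake follows Hardt and Rothblum (2010). The geometrically decreasing use of the levels resembles multi-level Monte Carlo (Giles, 2008). The step specific to our analysis is the two-sided update (3), which lets a single potential control all levels.

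## 4 Finding a Stationary Point

Empirical and population subgradients differ by an error that depends on the point. If this error were constant, we could estimate it and subtract it. Convexity provides a partial substitute: an average of convex losses can be nearly affine along a chord only if the individual losses are nearly affine there on average. The component of the error along such a chord is then nearly constant.

Our algorithm repeatedly finds a longest chord of this kind and measures the error along it with the holdout. It corrects the objective, and adds a penalty that keeps later iterates nearby.

### 4.1 The Chord-correction Algorithm

Let $n\ge4$ and $\delta\in(0,1/4]$. In this section and its proofs, set
$$N:=\lfloor n/2\rfloor,\qquad T:=\lceil d\log_2(2N)\rceil,\qquad\Gamma:=\log\frac{d\log n}\delta,$$
$$\rho:=\frac{C_1\Gamma^2T}{\sqrt N},\qquad V:=\frac1{2000\,T^2\rho},\qquad\lambda:=\frac{16\rho}V=32000\,T^2\rho^2,\tag{4}$$
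where $C_1\ge1$ is a universal constant. The first $N$ samples form a block $S_0$, with empirical risk $L_0(x):=P_0\ell(x,\cdot)$. Another $N$ samples are given to Algorithm 1, run with $k=T$ and failure probability $\delta/2$.

Start from $c_0=0$. In round $t=0,1,\dots$, draw $w_t$ uniformly from the centered ball of radius $1/N$, and let $x_t$ minimize
$$G_t(x):=L_0(x)-\langle c_t+w_t,x\rangle+\lambda\sum_{s<t}\|x-x_s\|.\tag{5}$$
The earlier chord directions $v_s$ define $M_t:=I+\sum_{s<t}v_sv_s^\top$ and the norm $\|v\|_t:=(v^\top M_t^{-1}v)^{1/2}$. Consider the set
$$\mathcal Y_t:=\Big\{y:\ G_t(y)-G_t(x_t)+\tfrac\lambda2\|y-x_t\|\le8\rho\|y-x_t\|_t\Big\}.\tag{6}$$
If $\mathcal Y_t=\{x_t\}$, we stop. Otherwise let $y_t$ maximize $\|y-x_t\|_t$ over $\mathcal Y_t$, and set
$$H_t:=\|y_t-x_t\|_t,\qquad v_t:=\frac{y_t-x_t}{H_t},\qquad q_t(z):=\frac{\ell(y_t,z)-\ell(x_t,z)}{H_t}.\tag{7}$$

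Let $e_0,\dots,e_{T-1}$ be the standard basis of $\mathbb R^T$. Apply Gram–Schmidt to $(v_0,e_0),\dots,(v_t,e_t)$ in $\mathbb R^d\times\mathbb R^T$. Write the last orthonormal vector, and define the associated query, as
$$\mathbf a_t=(a_t,\alpha_t)=\sum_{s\le t}\alpha_{ts}(v_s,e_s),\qquad\phi_t:=\sum_{s\le t}\alpha_{ts}q_s.\tag{8}$$
By (6), $|q_s|\le\|v_s\|\le V$, so $|\phi_t|\le\sqrt T\,V$. After rescaling, the holdout returns an estimate $\mu_t$ of $P\phi_t$. We then update
$$\beta_t:=P_0\phi_t-\mu_t,\qquad c_{t+1}:=c_t+\beta_ta_t.\tag{9}$$
Algorithm 2 gives the full procedure.

### 4.2 Sample Complexity

**Theorem 4.1.** *Under Assumption 2.1, with probability at least $1-\delta$, the output $\hat x$ of Algorithm 2 satisfies*
$$\operatorname{st}(\hat x)\le C\left(\frac{\Gamma^2}{\sqrt n}+\frac{\Gamma^4(d\log n)^5}n\right),\qquad\Gamma=\log\frac{d\log n}\delta.$$

Let $n^*(d,\varepsilon)$ be the least $n$ for which some algorithm achieves $\operatorname{st}(\hat x)\le\varepsilon$ with probability at least $3/4$ on every instance satisfying Assumption 2.1. Solving the bound of Theorem 4.1 for $n$, and using Proposition 5.1 below, gives the following.

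**Corollary 4.2.** *For $\varepsilon\le1/10$,*
$$c\,\varepsilon^{-2}\le n^*(d,\varepsilon)\le\tilde O(\varepsilon^{-2}+d^5/\varepsilon).$$
*In particular, $n^*(d,\varepsilon)=\tilde\Theta(\varepsilon^{-2})$ when $\varepsilon\le d^{-5}$.*

**Remark 4.3.** The random term in (5) is objective perturbation (Chaudhuri et al., 2011), at a much smaller scale than privacy requires. The accumulating penalties are a form of recursive regularization (Allen-Zhu, 2018; Foster et al., 2019). The proof also uses exchangeable priors (Catoni, 2007) and the determinant argument familiar from linear bandits (Abbasi-Yadkori et al., 2011).

## 5 Lower Bounds

The first bound is the standard two-point bound for mean estimation.

**Proposition 5.1.** *For every $d,n\ge1$ and every algorithm, there is an instance satisfying Assumption 2.1 on which $\operatorname{st}(\hat x)\ge1/(8\sqrt n)$ with probability at least $1/3$.*

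For methods that minimize the sample average, a polynomial factor in $d$ remains in the leading term, however large $n$ is.

**Theorem 5.2.** *Let $n\ge d\ge2$. Let $\hat x$ minimize $\frac1n\sum_if(x,Z_i)-\langle w,x\rangle$ over $X$, where $w$ is independent of the sample and its law depends only on $n$, $d$ and $X$.*

1. *If $w=0$, there is an instance with $\mathbb E\operatorname{st}(\hat x)\ge c\sqrt{d/n}$.*
2. *For every choice of the law of $w$, there is an instance with $\mathbb E\operatorname{st}(\hat x)\ge c\,d^{1/4}/\sqrt n$.*

*The instances satisfy Assumption 2.1 and have smooth, strictly convex losses on $X$.*

The construction embeds the sign-aggregation attack on a holdout (Dwork et al., 2015; Blum and Hardt, 2015) in a single convex loss. For comparison, Theorem 4.1 with $\delta=1/n$ gives $\mathbb E\operatorname{st}(\hat x)\le C\log^2(dn)/\sqrt n+\tilde O(d^5/n)$.

## 6 Conclusion and Future Research

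We showed that stationary points of arbitrary convex Lipschitz stochastic problems can be found at the rate $n^{-1/2}$, up to a factor $\log^2(d\log n)$ and a lower-order term. This determines the sample complexity up to logarithms for $\varepsilon\le d^{-5}$.

Three directions remain. First, the exponent $5$ could be lowered, which would widen the range in which our bound is tight. Second, we do not know whether the leading term must grow with $\log d$. Third, the chord search over (6) is a nonconvex problem, and an efficient substitute would be needed for a polynomial-time algorithm.

# Appendices

## A Algorithm Pseudo-codes

**Algorithm 1: Multi-level holdout**

If $m<2$, answer $0$ to every query. Otherwise set all $\theta_j\leftarrow0$ and $W\leftarrow0$, and process each query $\phi_t$ as follows.

1. Compute $\sigma_t$ and $\psi_t$.
2. While some edge is unsettled:
   - Apply (3) to the smallest unsettled edge $j$, recompute (2), and set $W\leftarrow W+2^j$.
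   - If $W\ge2^{J-1}$, abort and answer $0$ to this and all later queries.
3. Answer with the multiple of $1/N$ in $[-1,1]$ nearest to $\sigma_tY_1$.

**Algorithm 2: Chord correction**

If $T\lambda>1/10$, return any point of $X$. Otherwise set $c_0\leftarrow0$, and for $t=0,1,\dots$ do the following.

1. Draw $w_t$ and compute $x_t$ from (5).
2. If $\mathcal Y_t=\{x_t\}$, return the projection of $x_t$ onto $X$.
3. Compute $v_t,q_t,a_t,\phi_t$ from (7) and (8).
4. Submit $\phi_t/(\sqrt T\,V)$ to Algorithm 1, and let $\mu_t$ be $\sqrt T\,V$ times the answer.
5. Compute $\beta_t$ and $c_{t+1}$ from (9). If $\sum_{s\le t}\beta_s^2>16\rho^2$, abort and return any point of $X$.

## B Proofs

### B.1 Proof of Theorem 3.1

If $m<2$, the claimed bound exceeds $1$ for large $C$, so assume $m\ge2$. We condition on the analyst's randomness, which makes the analyst deterministic.

*Records and lists.* A *record* is a possible sequence of $k$ scales and $k$ answers. It determines all the $\phi_t$ and $\psi_t$. Each scale takes at most $N$ values and each answer at most $2N+1$. So there are at most $(2N)^{2k}\le\exp(2^J)$ records.

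A *list* is a finite sequence of pairs $(t,s)\in\{1,\dots,k\}\times\{\pm1\}$. At any moment of the run, let $E_j$ list the query index and sign of each update made so far on edge $j$. Put $E_0=E_J=\emptyset$. Then $W=\sum_j2^j|E_j|$.

For a sequence $\psi=(\psi_t)$ and lists $E,E'$, define
$$\theta(\psi,E,E'):=\tau\sum_{(t,s)\in E'}s\psi_t-\frac\tau2\sum_{(t,s)\in E}s\psi_t .$$
By (3), $\theta_j=\theta(\psi,E_{j-1},E_j)$. Since $|\psi_t|\le1/\sigma_0$, we have
$$|\theta(\psi,E,E')|\le\kappa2^{-J},\qquad\text{where }\kappa:=|E|+|E'|.\tag{10}$$

**Lemma B.1.** *For each $1\le j<J$ and each list $E$, there is a sequence of queries and scales $\mathcal R_j(E)$ that depends only on $E$ and $S_*,S_1,\dots,S_j$, with the following property. At every moment of the run up to an abort, the queries and scales seen so far form an initial segment of $\mathcal R_j(E_j)$.*

*Proof.* We simulate levels $1,\dots,j$ only. For query $t$, settle edges $1,\dots,j-1$ by the smallest-first rule. If the next unused entry of $E$ has the form $(t,s)$, add $\tau s\psi_t$ to $\theta_j$ and settle those edges again. When no such entry remains, release the answer computed from $Y_1$. Queries that the simulation never reaches are set to zero, with scale $\sigma_0$.

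In the real run, edge $j$ is updated only when all smaller edges are settled. Updates on larger edges do not change $\theta_1,\dots,\theta_j$. So the simulation with $E=E_j$ reproduces the real run on these levels. ∎

*Proof of Theorem 3.1.* For a fixed function $|h|\le1$ and any block, Bernstein's inequality gives, with probability at least $1-2e^{-\Lambda}$,
$$|(P_j-P)h|\le\sqrt{2\Lambda Ph^2/m}+\Lambda/m\le\tfrac14Ph^2+3\Lambda/m.\tag{11}$$
If $0\le h\le b$, applying this to $h/b$ gives
$$|(P_j-P)h|\le\tfrac14Ph+3b\Lambda/m.\tag{12}$$

We take a union bound over pairs of lists with $\kappa\le2^J$. Since $\sum_E(4k)^{-|E|}=2$, it suffices to use $\Lambda=\kappa\log(4k)+C\Gamma$. We add $2^J$ to $\Lambda$ when the union also ranges over records. With probability at least $1-\delta$, the following statements all hold, with constants independent of $C_0$.

**(a)** For every record and every such pair of lists, $\theta=\theta(\psi,E,E')$ satisfies
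$$P\theta^2\le2P_*\theta^2+\frac{C(\kappa+1)\Gamma}m,\qquad|(P_1-P)\theta|\le\tfrac14P\theta^2+\frac{C((\kappa+1)\Gamma+2^J)}m.$$
The first inequality is (12) with $b=\kappa^24^{-J}$ from (10), for which $b\le1$ and $b\,2^J\le\kappa$. The second is (11).

**(b)** For $2\le j\le J$ and every such pair of lists, with $\psi$ taken from $\mathcal R_{j-1}(E)$,
$$|(P_j-P)\theta|\le\tfrac14P\theta^2+C(\kappa+1)\Gamma/m.$$
Here (11) is applied conditionally on $S_*,S_1,\dots,S_{j-1}$.

**(c)** For every record and every $t$, $P_*\phi_t^2\le2P\phi_t^2+C(2^J+\Gamma)/m$.

**(d)** Every query in $\mathcal R_{J-1}(\emptyset)$ satisfies $|(P_J-P)\phi_t|\le C\big(\sqrt{\Gamma P\phi_t^2/m}+\Gamma/m\big)$.

We work on this event and consider the potential
$$\Phi:=\sum_{j=1}^J2^j\Big(\tfrac12P_*\theta_j^2+(P_j-P)\theta_j\Big),$$
which is initially zero. In an update on edge $j$, the two terms involving $P\psi_t$ cancel. The change in $\Phi$ is therefore
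$$2^j\Big(-\tau|Y_{j+1}-Y_j|+\tfrac34\tau^2P_*\psi_t^2\Big)\le-2^j\tau^2/4.$$
Hence $\Phi\le-\tau^2W/4$ throughout the run.

Up to and including an update that triggers an abort, we have $W<2^J$. Thus $\kappa_j:=|E_{j-1}|+|E_j|\le2^J$, and by Lemma B.1, (a) and (b) apply to the actual functions $\theta_j$. They give
$$\tfrac12P_*\theta_j^2+(P_j-P)\theta_j\ge-\frac Cm\Big((\kappa_j+1)\Gamma+2^J\mathbf 1\{j=1\}\Big).$$
Since $\sum_j2^j\kappa_j=3W$, we obtain $\Phi\ge-C'\Gamma(W+2^J)/m$ for a universal constant $C'\ge1$.

Choose $C_0^2=16C'$. The two bounds on $\Phi$ then give $4W\le W+2^J$, that is, $W\le2^J/3$. Consequently the mechanism never aborts, and edge $J-1$ is never updated.

It follows that $\theta_J=0$ and that the queries are those of $\mathcal R_{J-1}(\emptyset)$. When an answer is released, all edges are settled, so
$$|\mu_t-P\phi_t|\le J\tau\sigma_t+|(P_J-P)\phi_t|+1/N.$$
By (c), $\sigma_t\le C\big(\sqrt{P\phi_t^2}+\sigma_0\big)$. Together with (d), this bounds the error by
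$$CJ\Big(\sqrt{\Gamma P\phi_t^2/m}+2^J\Gamma/m\Big).$$
The theorem follows from $J\le C\Gamma$, $m\ge cN/\Gamma$ and $2^J\le4k\log(2N)$. ∎

### B.2 Proof of Theorem 4.1

If $T\lambda>1/10$, the claimed bound exceeds $1$ for large $C$. So assume $T\lambda\le1/10$. Then (4) gives
$$\rho\le1/100,\qquad1/N\le\rho^2,\qquad\lambda\ge4/N,\qquad TV^2\le N.$$

#### B.2.1 Deterministic Properties of the Iterates

Let $\Pi_t$ be the orthogonal projection onto the span of $\{(v_s,e_s):s<t\}$.

**Lemma B.2.** *For all rounds $t\le u$ that the algorithm reaches, and all $v\in\mathbb R^d$:*

1. *$\|(I-\Pi_t)(v,0)\|=\|v\|_t$, and $\|v\|_u\le\|v\|_t\le\|v\|$.*
2. *$|\langle c_u-c_t,v\rangle|\le4\rho\|v\|_t$.*

*Moreover, the algorithm is well defined and ends by round $T-1$.*

*Proof.* The ridge regression identity gives
$$\|(I-\Pi_t)(v,0)\|^2=\min_\gamma\Big\{\Big\|v-\sum_{s<t}\gamma_sv_s\Big\|^2+\|\gamma\|^2\Big\}=v^\top M_t^{-1}v.$$
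Since $M_u\succeq M_t\succeq I$, part 1 follows.

The vectors $\mathbf a_s$ with $s\ge t$ are orthonormal and orthogonal to the range of $\Pi_t$. Hence $\sum_{t\le s<u}\langle a_s,v\rangle^2\le\|v\|_t^2$. Round $u$ is reached only if $\sum_{s<u}\beta_s^2\le16\rho^2$, so part 2 follows from Cauchy–Schwarz.

In particular $\|c_t\|\le4\rho$. Since $12\rho+1/N<1/3$, the function $G_t$ is coercive and the set $\mathcal Y_t$ is compact. So the required minimizers and maximizers exist.

Finally, $\|v_t\|_t=1$ implies $\det M_{t+1}=2\det M_t$. If $v_0,\dots,v_{T-1}$ were all defined, we would have
$$2^T=\det M_T\le(1+TV^2)^d<(2N)^d\le2^T,$$
which is impossible. ∎

**Lemma B.3.** *If $y_t$ is defined and round $u\ge t$ is reached, then*
$$\|x_u-x_t\|\le VH_t,\qquad\|x_u-x_t\|_t\le4TH_t.$$

*Proof.* By (6), every $y\in\mathcal Y_t$ satisfies $\|y-x_t\|\le V\|y-x_t\|_t\le VH_t$. Also,
$$G_u(x)=G_t(x)-\langle c_u-c_t+w_u-w_t,x\rangle+\lambda\sum_{s=t}^{u-1}\|x-x_s\|.\tag{13}$$

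We prove the first bound by induction on $u$. The case $u=t$ is trivial. Let $u>t$ and $\Delta:=x_u-x_t$, and suppose that $\|\Delta\|>VH_t$. For $t<s<u$, the induction hypothesis gives
$$\langle x_u-x_s,\Delta\rangle\ge\|\Delta\|^2-VH_t\|\Delta\|>0.$$
So each of these penalties has a nonpositive derivative at $x_u$ in the direction $-\Delta$. In the same direction, the penalty with $s=t$ has derivative $-\lambda\|\Delta\|$, and $G_t$ has derivative at most $G_t(x_t)-G_t(x_u)$.

Since $x_u$ minimizes $G_u$, equation (13) and Lemma B.2 yield
$$0\le G_t(x_t)-G_t(x_u)+4\rho\|\Delta\|_t+(2/N-\lambda)\|\Delta\|.$$
As $2/N\le\lambda/2$, this puts $x_u$ in $\mathcal Y_t$, contradicting $\|\Delta\|>VH_t$.

The second bound is immediate if $x_u\in\mathcal Y_t$. Otherwise, (6), (13) and $G_u(x_u)\le G_u(x_t)$ give
$$8\rho\|\Delta\|_t<G_t(x_u)-G_t(x_t)+\tfrac\lambda2\|\Delta\|\le4\rho\|\Delta\|_t+T\lambda\|\Delta\|.$$
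By the first bound, $T\lambda\|\Delta\|\le16T\rho H_t$. Hence $\|\Delta\|_t\le4TH_t$. ∎

We next need a finite-dimensional family of subgradient selections. For $\omega\in\mathbb R^d$, let $g_{u,\omega}(z)$ be the Euclidean projection of $\omega$ onto $\partial\ell(x_u,z)$. It has norm at most $1$ and is $1$-Lipschitz in $\omega$. Integrating the subgradient inequality shows that $Pg_{u,\omega}\in\partial L(x_u)$.

**Lemma B.4.** *For every $b\in\partial L_0(x_u)$, there is $\omega$ with $\|\omega\|\le N$ and $\|P_0g_{u,\omega}-b\|\le1/N$.*

*Proof.* Consider
$$\Psi(\omega):=P_0\Big[\max_{g\in\partial\ell(x_u,\cdot)}\big(\langle\omega,g\rangle-\tfrac12\|g\|^2\big)\Big]-\langle\omega,b\rangle+\frac{\|\omega\|^2}{2N^2}.$$
The vector $b$ is an average of subgradients of the sampled losses, so $\Psi(\omega)\ge-\frac12+\|\omega\|^2/(2N^2)$. Since $\Psi(0)\le0$, the minimizer of $\Psi$ has norm at most $N$. At this minimizer, $0=\nabla\Psi(\omega)=P_0g_{u,\omega}-b+\omega/N^2$. ∎

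We call $g=g_{u,\omega}$, with $\|\omega\|\le N$, *admissible in round $u$ with shift $p$* if
$$\|P_0g-c_u-p\|\le T\lambda\qquad\text{and}\qquad|\langle p,v\rangle|\le8\rho\|v\|_u\ \text{ for all }v.\tag{14}$$
The next lemma shows that a chord slope $q_t$ approximates the corresponding component of every later admissible selection.

**Lemma B.5.** *Let $g$ be admissible in round $u$. For $t\le u$ with $y_t$ defined, let $D_t:=q_t-\langle g,v_t\rangle$. Then $P_0|D_t|\le264\,T\rho$.*

*Proof.* Define
$$B_y(z):=\ell(y,z)-\ell(x_u,z)-\langle g(z),y-x_u\rangle\ge0.$$
Then $H_tD_t=B_{y_t}-B_{x_t}$.

Let $y\in\{x_t,y_t\}$. Lemma B.3 gives $\|y-x_u\|\le2VH_t$ and $\|y-x_u\|_t\le(4T+1)H_t$. By (6),
$$G_t(y)-G_t(x_u)\le G_t(y)-G_t(x_t)\le8\rho H_t.$$
We express $L_0$ through $G_t$ using (5), and then apply (14) and Lemma B.2:
$$\begin{aligned}
P_0B_y&\le G_t(y)-G_t(x_u)+\langle c_t-P_0g,\,y-x_u\rangle+T\lambda\|y-x_u\|\\
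&\le8\rho H_t+12\rho\|y-x_u\|_t+2T\lambda\|y-x_u\|\\
&\le(20+112T)\rho H_t\le132\,T\rho H_t.
\end{aligned}$$
The claim follows from $H_t|D_t|\le B_{y_t}+B_{x_t}$. ∎

#### B.2.2 Concentration along the Iterates

For the analysis only, we continue to generate points by (5) after the algorithm ends, keeping the last $c_t$ that it used. This gives a full path $\mathbf x=(x_0,\dots,x_{T-1})$. Let $\mathcal H(\mathbf x)$ be the class of functions
$$h(z)=b_1\frac{\ell(x_t+rv,z)-\ell(x_t,z)}r+b_2\langle g_{u,\omega}(z),v\rangle,$$
where $b_1,b_2\in\{-1,0,1\}$, $0\le t,u<T$, $r>0$, $\|v\|=1$ and $\|\omega\|\le N$.

**Lemma B.6.** *If $C_1$ is large enough, then with probability at least $1-\delta/2$, every $h\in\mathcal H(\mathbf x)$ satisfies*
$$|(P_0-P)h|\le\rho\sqrt{P_0|h|}+\rho^2,\qquad P|h|\le2P_0|h|+\rho^2.$$

*Proof.* Put $\bar\rho:=\rho/4$. It suffices to prove
$$\big|\sqrt{P_0\chi}-\sqrt{P\chi}\big|\le\bar\rho\qquad\text{for all }\chi=\max(h,0)/2,\ h\in\mathcal H(\mathbf x).\tag{15}$$
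Indeed, (15) gives $|(P_0-P)\chi|\le2\bar\rho\sqrt{P_0\chi}+\bar\rho^2$ and $P\chi\le2P_0\chi+2\bar\rho^2$. Applying these bounds to both $h$ and $-h$ proves the lemma.

*Symmetrization.* Let $S_0'$ be an independent block of size $N$, with empirical distribution $P_0'$ and empirical risk $L_0'$. For fixed $\chi\in[0,1]$, we have $\mathbb E(\sqrt{P_0'\chi}-\sqrt{P\chi})^2\le1/N$. For large $C_1$, we also have $\bar\rho\ge8/\sqrt N$. By Markov's inequality, the probability that (15) fails is therefore at most twice the probability of
$$\mathcal B:=\Big\{\exists\chi:\ \big|\sqrt{P_0\chi}-\sqrt{P_0'\chi}\big|>3\bar\rho/4\Big\}.$$
Pair the $i$th points of $S_0$ and $S_0'$. Condition on these unordered pairs and on the samples held by Algorithm 1. The assignment of points within the pairs is then a uniform vector $\epsilon\in\{\pm1\}^N$.

*A fixed path.* Fix $\mathbf x$. We cover the functions $\chi$, restricted to the $2N$ points, to accuracy $1/N$ in the maximum norm.

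- The function $\chi$ is $1$-Lipschitz in $v$. A $1/(3N)$-net of the sphere has at most $(7N)^d$ points.
- It is $\frac12$-Lipschitz in $\omega$. A $2/(3N)$-net of the ball of radius $N$ has at most $(4N^2)^d$ points.
- For fixed $t$ and $v$, each of the $2N$ secant slopes is nondecreasing in $r$ and lies in $[-1,1]$. Rounding them to a grid of spacing $2/(3N)$ produces at most $7N^2$ vectors.

The cover thus has at most $K:=63T^2N^2(28N^3)^d$ vectors, all in $[0,1]^{2N}$.

For a fixed vector in the cover, let $A,A'$ be its averages over the two blocks. The sum $A+A'$ does not depend on $\epsilon$, and the squared differences within pairs sum to at most $N(A+A')$. Since $|\sqrt A-\sqrt{A'}|\le|A-A'|/\sqrt{A+A'}$, Hoeffding's inequality gives
$$\mathbb P_\epsilon\big(|\sqrt A-\sqrt{A'}|>\bar\rho/2\big)\le2e^{-N\bar\rho^2/8}.$$
Passing to the cover changes each square root by at most $N^{-1/2}\le\bar\rho/8$. Hence, for every fixed path,
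$$\mathbb P_\epsilon(\mathcal B)\le2Ke^{-N\bar\rho^2/8}.\tag{16}$$

*The random path.* Let $R_t(x):=\lambda\sum_{s<t}\|x-x_s\|$, and let $\upsilon$ be the volume of a ball of radius $1/N$. For a Borel set $U$, the event $x_t\in U$ implies $c_t+w_t\in\bigcup_{x\in U}\partial(L_0+R_t)(x)$. The vector $c_t$ is determined before $w_t$ is drawn. By Theorem 2.3,
$$\mathbb P(x_t\in U\mid\epsilon,w_0,\dots,w_{t-1})\le\frac{\operatorname{MA}_{L_0+R_t}(U)}\upsilon\le\frac{\operatorname{MA}_{L_0+L_0'+R_t}(U)}\upsilon.$$
The right-hand side is a kernel in $x_0,\dots,x_{t-1}$ that does not depend on $\epsilon$. Its mass is at most $(3N)^d$, because $L_0+L_0'+R_t$ is $3$-Lipschitz.

Composing these kernels gives a measure on paths with mass at most $(3N)^{dT}$. This one measure dominates the conditional law of $\mathbf x$ for every $\epsilon$. By Fubini's theorem and (16), the probability that (15) fails is at most
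$$4K(3N)^{dT}e^{-N\bar\rho^2/8}.$$
The logarithm of the prefactor is at most $CT^2$, while $N\bar\rho^2=C_1^2\Gamma^4T^2/16$. For large $C_1$, the bound is at most $\delta/2$. ∎

#### B.2.3 Stationarity of the Output

*Proof of Theorem 4.1.* The block $S_0$ and the perturbations $w_t$ are independent of the holdout samples. So Algorithm 2 is an analyst in the sense of Section 3. We work on the event where the conclusions of Theorem 3.1 and Lemma B.6 both hold, which has probability at least $1-\delta$.

*The error of the corrections.* Let $g$ be admissible in round $u$. Define
$$\mathbf g(z):=\big(g(z),(D_t(z))_{t<T}\big)\in\mathbb R^d\times\mathbb R^T,\qquad\boldsymbol\xi:=(P_0-P)\mathbf g,$$
where $D_t:=0$ if $t>u$ or $y_t$ is undefined.

For the remaining $t$, the function $D_t/\|v_t\|$ belongs to $\mathcal H(\mathbf x)$, and $|D_t|\le2V$. Lemmas B.5 and B.6, together with $\rho V=1/(2000T^2)$, give
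$$|(P_0-P)D_t|\le\rho\sqrt{264T\rho V}+\rho^2V\le\frac\rho{\sqrt T},\qquad PD_t^2\le2V(528T\rho+\rho^2V)\le\frac1T.$$
Applying Lemma B.6 to $\langle g,v\rangle$ for all unit $v$ gives $\|(P_0-P)g\|\le2\rho$. Therefore
$$\|\boldsymbol\xi\|\le3\rho,\qquad P\|\mathbf g\|^2\le2.\tag{17}$$

For every query $t\le u$, we have $q_t=\langle\mathbf g,(v_t,e_t)\rangle$, and hence $\phi_t=\langle\mathbf g,\mathbf a_t\rangle$. The $\mathbf a_t$ are orthonormal, so (17) yields
$$\sum_{t\le u}P\phi_t^2\le2.$$
This bound on the total second moment is what keeps the number of queries out of the leading term.

Let $\eta_t:=P\phi_t-\mu_t$, and let $\eta$ be the vector of these errors for $t\le u$. The logarithmic parameter of Theorem 3.1 is at most $C\Gamma$, and $\log(2N)\le T$. Undoing the rescaling by $\sqrt T\,V$ gives
$$\|\eta\|\le C\left(\frac{\Gamma^2}{\sqrt N}+\frac{\Gamma^3T^3V}N\right)\le\frac{C_2\Gamma^2}{\sqrt N},\tag{18}$$
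where $C_2$ does not depend on $C_1\ge1$. Taking $C_1\ge C_2$ ensures $\|\eta\|\le\rho$. Finally, (9) gives
$$\beta_t=\langle\boldsymbol\xi,\mathbf a_t\rangle+\eta_t.\tag{19}$$

*The algorithm does not abort.* In any round $u$, optimality of $x_u$ gives $b\in\partial L_0(x_u)$ with $\|b-c_u\|\le u\lambda+1/N$. Since $u\le T-1$, Lemma B.4 provides a selection that is admissible with shift $0$. If round $u$ asks a query, then (17)–(19) give
$$\Big(\sum_{t\le u}\beta_t^2\Big)^{1/2}\le\|\boldsymbol\xi\|+\|\eta\|\le4\rho.$$
So no abort occurs. By Lemma B.2, the algorithm stops in a round $u\le T-1$ with $\mathcal Y_u=\{x_u\}$.

*The last iterate is nearly stationary.* Fix a unit vector $v$ and set $p:=8\rho M_u^{-1}v/\|v\|_u$. Then $\langle p,v\rangle=8\rho\|v\|_u$, and $|\langle p,v'\rangle|\le8\rho\|v'\|_u$ for all $v'$.

Because $\mathcal Y_u=\{x_u\}$, the vector $p$ is a subgradient of $G_u+\frac\lambda2\|\cdot-x_u\|$ at $x_u$. So some $b\in\partial L_0(x_u)$ satisfies
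$$\|b-c_u-p\|\le u\lambda+\lambda/2+1/N.$$
By Lemma B.4, there is a selection $g$ that is admissible with shift $p$. For this selection, (9) and (19) give
$$\langle c_u,v\rangle=\langle\boldsymbol\xi,\Pi_u(v,0)\rangle+\sum_{t<u}\eta_t\langle a_t,v\rangle\ge\langle\boldsymbol\xi,\Pi_u(v,0)\rangle-\|\eta\|.$$
Using (14), (17) and Lemma B.2, we obtain
$$\begin{aligned}
\langle Pg,v\rangle&=\langle P_0g,v\rangle-\langle\boldsymbol\xi,(v,0)\rangle\\
&\ge8\rho\|v\|_u-\langle\boldsymbol\xi,(I-\Pi_u)(v,0)\rangle-\|\eta\|-T\lambda\\
&\ge5\rho\|v\|_u-\|\eta\|-T\lambda.
\end{aligned}$$

Since $Pg\in\partial L(x_u)$, every unit vector $v$ satisfies $\max_{b\in\partial L(x_u)}\langle b,v\rangle\ge-\|\eta\|-T\lambda$. The set $\partial L(x_u)$ is compact and convex, so separation gives
$$\operatorname{dist}(0,\partial L(x_u))\le\|\eta\|+T\lambda<\tfrac13.$$
By (1), $x_u\in X$ and $\operatorname{st}(x_u)\le3(\|\eta\|+T\lambda)$. The theorem follows from (18), the identity $T\lambda=32000\,C_1^2\Gamma^4T^5/N$, and $T\le Cd\log n$. ∎

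### B.3 Proofs of Proposition 5.1 and Theorem 5.2

*Proof of Proposition 5.1.* Take $X=[-1,1]^d$ and $f(x,z)=x_1^2/4-zx_1/2$. Let $Z\in\{\pm1\}$ have mean $\mu$ or $-\mu$, where $\mu:=1/(4\sqrt n)$. Then $\operatorname{st}(x)=|x_1\mp\mu|/2$.

The divergence between the two laws of $Z$ is $\mu\log\frac{1+\mu}{1-\mu}\le3\mu^2$. By Pinsker's inequality, the two sample laws are within total variation $1/3$. So under one of them, $\hat x_1$ fails to have the sign of the mean with probability at least $1/3$. In that case $\operatorname{st}(\hat x)\ge\mu/2$. ∎

*Proof of Theorem 5.2.* Let $k:=d-1$ and $\nu:=(nk)^{-1/2}$. Fix $\gamma\in[\nu,k^{-1/2}]$ and $0<\zeta\le\gamma^2/10$. Let $Z$ be uniform on the $2k$ signed coordinate vectors of $\mathbb R^k$. Put $s(t):=\tanh(t/\gamma)$, applied coordinatewise. On
$$X:=\{(x,y)\in\mathbb R^k\times\mathbb R:\ \|x\|\le3,\ |y|\le3\zeta\},$$
define two instances by
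$$6f_\pm((x,y),z):=\tfrac12\|x\|^2-\langle z,x\rangle+\frac{y^2}{2\zeta}\mp y\langle s(x),z\rangle.$$

We have $|s'|\le1/\gamma$ and $|s''|\le1/\gamma^2$. The Hessian of $6f_\pm$ is the identity except for one $2\times2$ block. That block has diagonal entries at least $0.7$ and $10/\gamma^2$, and an off-diagonal entry of absolute value at most $1/\gamma$. It is therefore positive definite. The gradient of $6f_\pm$ has norm at most $(4.3^2+4^2)^{1/2}<6$. So Assumption 2.1 holds.

Since $\mathbb EZ=0$, the population gradient of $6f_\pm$ is $(x,y/\zeta)$. It points outward on the boundary of each factor of $X$. Hence
$$6\operatorname{st}(x,y)=\big(\|x\|^2+y^2/\zeta^2\big)^{1/2}.$$

Condition on $6w=(w',w'')\in\mathbb R^k\times\mathbb R$, and let $\bar Z$ be the sample mean. Let $x^\circ$ be the projection of $\bar Z+w'$ onto the ball of radius $3$, and put $A:=\langle s(x^\circ),\bar Z\rangle\in[-1,1]$. The optimality conditions for the minimizer $(\hat x,\hat y)$ give
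$$\|\hat x-x^\circ\|\le3\zeta/\gamma,\qquad\big|\hat y/\zeta-\operatorname{clip}_{[-3,3]}(w''\pm A)\big|\le3\zeta/\gamma^2.\tag{20}$$
We distinguish two cases.

*Case $\|w'\|>\sqrt k\gamma$.* The law of $\bar Z$ is symmetric, so $\|\bar Z+w'\|\ge\|w'\|$ with probability at least $1/2$. Thus $\mathbb E\|x^\circ\|\ge\sqrt k\gamma/2$.

*Case $\|w'\|\le\sqrt k\gamma$.* Now $x^\circ=\bar Z+w'$, and at least half of the coordinates satisfy $|w'_j|\le2\gamma$. We have $\mathbb E\bar Z_j^2=\nu^2$ and, since $n\ge k$, $\mathbb E\bar Z_j^4\le4\nu^4$. Hence
$$\mathbb E\big[\bar Z_j^2\mathbf 1\{|\bar Z_j|\le3\gamma\}\big]\ge\tfrac59\nu^2.$$
The function $s$ is increasing, with slope at least $c/\gamma$ on $[-5\gamma,5\gamma]$. Therefore
$$\mathbb EA=\sum_j\mathbb E\big[(s(\bar Z_j+w'_j)-s(w'_j))\bar Z_j\big]\ge\frac{ck\nu^2}\gamma=\frac c{n\gamma}.$$
For every sample, at least one of the two numbers $\operatorname{clip}_{[-3,3]}(w''\pm A)$ has absolute value at least $|A|$.

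Choose $\zeta$ small enough, depending only on $n$, $k$ and $\gamma$, that the errors in (20) are at most a small fraction of these two lower bounds. Averaged over the two instances, the expected stationarity error is then at least $c\sqrt k\gamma$ in the first case and $c/(n\gamma)$ in the second.

If $w=0$, only the second case occurs, and $\gamma=\nu$ gives $c\sqrt{k/n}$. For general $w$, the choice $\gamma=k^{-1/4}n^{-1/2}$ gives $ck^{1/4}/\sqrt n$ in both cases. Averaging over $w$ and selecting the worse of the two instances completes the proof. ∎
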